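\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Otil}{\widetilde{\mathcal O}}
\newcommand{\cO}{\mathcal O}
\newcommand{\mS}{\mathcal S}
\newcommand{\mA}{\mathcal A}
\newcommand{\mD}{\mathcal D}
\newcommand{\mK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\lab}{\mathrm{name}}
\newcommand{\KL}{\mathrm{KL}}

\title{Learning Markov Games with Independent Linear Function Approximation Costs Quadratically in the Number of Agents}
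\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent linear function approximation makes Markov Coarse Correlated Equilibria (CCE) learnable from a number of episodes polynomial in the number of agents $m$. The right polynomial has been unknown. With $d$-dimensional features, the best bound without polynomial dependence on the number of actions is $\Otil(m^4d^5H^6\epsilon^{-2})$, while tabular games need only logarithmic dependence on $m$. We show that, for a fixed horizon and high accuracy, the minimax sample complexity is $\widetilde\Theta(m^2d^3\epsilon^{-2})$. The model has noisy losses and is linear against greedy opponents. Our main result is the lower bound. It holds for centralized learners in two-step games, and its factor $m^2$ persists with four features and eight actions per agent. The hard games force each of $\widetilde\Omega(m)$ agents to solve $\widetilde\Omega(md)$ fresh linear bandit problems, although the final equilibrium needs almost none of the solutions. We match this with an algorithm that uses $\Otil(m^2d^3H^6\epsilon^{-2})$ episodes, whatever the number of actions.
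\end{abstract}

\section{Introduction}

A central question in Multi-Agent Reinforcement Learning (MARL) is how the cost of learning grows with the number of agents $m$. An algorithm that estimates the effect of every joint action pays exponentially in $m$, which is known as the curse of multi-agents. In tabular Markov Games the curse can be removed almost entirely: a Markov $\epsilon$-CCE is learnable in $\Otil(H^6S^2A_{\max}\epsilon^{-2})$ episodes, with $m$ only inside a logarithm \citep{cui,wang}. Here $H$ is the horizon, $S$ the number of states and $A_{\max}$ the size of the largest action set.

For large state spaces, \citet{cui} and \citet{wang} introduced \emph{independent} linear function approximation, in which each agent has $d$ features of the state and its own action. Their bounds are $\Otil(m^4d^4H^{10}\epsilon^{-4})$ and $\Otil(m^2d^4H^6A_{\max}^5\epsilon^{-2})$, respectively. \citet{dai} then obtained $\Otil(m^4d^5H^6\epsilon^{-2})$, hiding logarithms of $S$ and $A_{\max}$. This brought the dependence on $\epsilon$ and $A_{\max}$ in line with single-agent RL. They asked for better dependence on $m$, $d$ and $H$.

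All three algorithms use \emph{policy replay}. Whenever one agent has explored something new, every agent discards its data and learns again. This looks wasteful. One might hope instead for the single-agent rate $d^2\epsilon^{-2}$ \citep{wagenmaker} times $m$, or even times $\log m$. To our knowledge, no lower bound in this model excluded either possibility.

We exclude both and determine the exponents of $m$ and $d$. For every fixed $H\ge2$ and polynomially small $\epsilon$, learning a Markov $\epsilon$-CCE takes
\[
\widetilde\Theta\big(m^2d^3\epsilon^{-2}\big)
=\widetilde\Theta\big(\underbrace{md}_{\text{restarts}}\times\underbrace{m}_{\text{agents}}\times\underbrace{d^2\epsilon^{-2}}_{\text{one agent's cost}}\big)
\]
episodes (Theorems~\ref{thm:upper} and~\ref{thm:lower}). So the cost of replay is unavoidable, even for a central learner that controls and observes every agent. With a generative model, $\Otil(md^2\epsilon^{-2})$ queries suffice (Corollary~\ref{cor:gen}). Online exploration therefore costs a factor $md$ in games, whereas in linear MDPs it costs only horizon and logarithmic factors.

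Both bounds concern one model. Losses are random, as in \citet{cui}. Linearity is required against greedy (linear argmax) opponents, as in \citet{wang}. The lower bound uses both of these features.

\subsection{Key Insights and Technical Overview}

\begin{enumerate}
\item \textbf{One discovery can invalidate what everybody has learned.} A greedy policy ignores positive rescalings of its features. An agent can thus have a large stake at a few states and a tiny stake elsewhere, while the other agents need no features to tell these states apart. Our games have $\widetilde\Theta(md)$ stages. At the states of a stage, certain \emph{sentinel} agents have a large stake in playing a password. That password gives each of $\Theta(m)$ \emph{workers} a fresh linear bandit problem. An episode is informative for only a few workers.

\item \textbf{A Markov CCE can be prevented from spreading its mass.} A learner could escape by visiting many states with small probability each, so that no worker's mistakes matter. But a Markov policy acts in the same way at a state however it got there. First-layer \emph{readers} use this to measure how far the second-layer policy has progressed. \emph{Registers} then steer a constant mass to the next unsolved problem. A learner may make a reader indifferent, so we use two copies with interleaved thresholds, at most one of which can contain a tie.

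\item \textbf{Hidden spot checks prevent shortcuts.} A stage consists of a chain of checks, each involving a secret set of logarithmically many workers. Passing a check reveals the next set. By an expansion property, passing an unrevealed check essentially requires solving a constant fraction of all the workers' problems.

\item \textbf{Gaussian perturbations give the sharp per-state regret.} For the upper bound, we control the stability of Follow-the-Perturbed-Leader through a $\chi^2$-divergence. This gives a per-state guarantee with the optimal dimension dependence and no dependence on $A_{\max}$. Each agent keeps its own policy cover, so we never add up the gaps of different agents.
\end{enumerate}

\subsection{Related Work}

\paragraph{Tabular Markov Games.}
V-learning avoids the curse of multi-agents with non-Markov output \citep{vlearning,song}. \citet{dgz} obtained Markov output, and \citet{cui} and \citet{wang} reached the rate $\epsilon^{-2}$. Under a generative model, \citet{li} gave a bound that is optimal for fixed $m$. Their lower bound embeds a single-agent problem and does not grow with $m$.

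\paragraph{Markov Games with Independent Function Approximation.}
Besides the three online results above, \citet{fan} gave bounds quadratic in $m$ under local simulator access and linear in $m$ under a generative model. The lower bound they record is linear in $d$ and independent of $m$. \citet{gai} study a robust variant.

Our algorithm builds on several earlier ideas. Policy replay comes from \citet{zanette}, \citet{cui} and \citet{wang}. Restarting after a failed coverage test appears in \citet{dgz} and \citet{fan}. \citet{wang} already used perturbed leaders \citep{kalai} to stay within the greedy class; for Gaussian perturbations see \citet{abernethy}. Regularizing at scale $1/K$ and working with per-state gap estimates follow \citet{dai} and \citet{liu}.

\paragraph{Lower Bounds with Many Agents.}
Exponential lower bounds are known for harder tasks. These include Nash equilibria \citep[see][]{song}, exact or deterministically computed correlated equilibria \citep{hart}, and CCE that mix few product policies \citep{foster}. None of them applies to approximate Markov CCE. We borrow three general devices: hiding a long path, as in \citet{hart}; using shifted copies against brittle comparisons, as in \citet{dgp}; and an Assouad-type argument for linear bandits \citep[cf.][]{dani}.

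\section{Preliminaries}

\paragraph{Markov Games.}
There are $m$ agents with finite action sets $\mA^i$. The state space has $S$ states and is split into layers $\mS_1=\{s_1\},\mS_2,\dots,\mS_{H+1}$. When the joint action $\mathbf a$ is played at $s\in\mS_h$, agent $i$ suffers a random loss in $[0,1]$ with mean $\ell^i(s,\mathbf a)$, and the next state is drawn from $\P(\cdot\mid s,\mathbf a)\in\triangle(\mS_{h+1})$. We write $\P V(s,\mathbf a)$ for the expectation of $V$ at the next state. Every episode starts at $s_1$. The learner chooses all actions and observes all states and losses.

\paragraph{Coarse Correlated Equilibrium.}
A Markov policy $\pi$ assigns to each state a distribution over joint actions. Let $V^i_\pi(s)$ be the expected remaining loss of agent $i$ from $s$. Let $V^i_{\dagger,\pi^{-i}}(s)$ be the least such loss that agent $i$ can attain by acting independently while the others follow their marginal $\pi^{-i}$. Then $\pi$ is a \emph{Markov $\epsilon$-CCE} if $V^i_\pi(s_1)-V^i_{\dagger,\pi^{-i}}(s_1)\le\epsilon$ for every $i$. We write $s\sim_h\pi$ for the state reached in layer $h$ under $\pi$.

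\paragraph{Independent Linear Function Approximation.}
Agent $i$ has known features $\phi^i(s,a)\in\mathbb R^d$ with $\|\phi^i(s,a)\|_2\le1$. Its \emph{greedy policy} for $u\in\mathbb R^d$ plays $\arg\min_a\ip{\phi^i(s,a)}{u}$, with ties broken by a fixed order on $\mA^i$.

\begin{assumption}\label{ass}
For every agent $i$, layer $h$, profile $\pi^{-i}$ of greedy policies and function $V\colon\mS_{h+1}\to[0,H]$, there is $\theta$ with $\|\theta\|_2\le2H\sqrt d$ such that
\[
(\ell^i+\P V)\big(s,(a,\pi^{-i}(s))\big)=\ip{\phi^i(s,a)}{\theta}\qquad\forall s\in\mS_h,\ a\in\mA^i.
\]
\end{assumption}

This is the completeness condition of \citet{wang}. It follows from the linear-loss and linear-transition assumption of \citet{dai} when their class $\Pi^{\mathrm{est}}$ contains the greedy profiles. Some restriction on the opponents is needed, because linearity against all policies makes the game essentially tabular \citep[Appendix D]{wang}. By averaging $\theta$, the assumption extends to mixtures of greedy profiles whose weights do not depend on the state.

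\section{A Replay Framework with Individual Covers}\label{sec:framework}

A \emph{design} for agent $i$ and layer $h$ consists of a Markov policy used to reach $\mS_h$ and a rule choosing agent $i$'s action there. Algorithm~\ref{alg:main} keeps $n$ slots for designs for each pair $(i,h)$. To sample from $\mD^i_h$, pick a slot uniformly and run its design, obtaining $(s,a)$ and $\phi=\phi^i(s,a)$. An empty slot gives $\phi=0$. The parameters are
\begin{equation}\label{eq:params}
\iota=C_0\log\frac{2mHdS}{\epsilon\delta},\quad n=\lceil d\iota\rceil,\quad
K=\Big\lceil\frac{64C_1^2H^4d^2\iota^2}{\epsilon^2}\Big\rceil,\quad
\gamma=\frac{16\iota}{K},\quad \beta=C_1H\sqrt{\frac{d\iota}{K}}.
\end{equation}
Here $C_1$, and then $C_0$, are sufficiently large absolute constants.

\begin{algorithm}[t]
\caption{Replay with Individual Covers}\label{alg:main}
\begin{algorithmic}[1]
\STATE Start with all slots empty.
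\WHILE{every pair $(i,h)$ has an empty slot}
\STATE Set $\underline V^i=0$ on $\mS_{H+1}$ for all $i$.
\STATE For $h=H,\dots,1$, compute $\tilde\pi$, $\underline V^i$, $\Gap^i$ on $\mS_h$ and matrices $\Lambda^i_h$ by Algorithm~\ref{alg:sub}.
\STATE Play $\tilde\pi$ for $K$ episodes and estimate each $G^i_h=\E_{s\sim_h\tilde\pi}[\min\{H,2\Gap^i(s)\}]$ by its empirical mean.
\STATE If every estimate is at most $3\epsilon/(4H)$, \textbf{return} $\tilde\pi$.
\STATE Otherwise pick one violating $(i,h)$. Fill one of its slots with $\tilde\pi$ and the rule $s\mapsto\arg\max_a\|\phi^i(s,a)\|_{(\Lambda^i_h)^{-1}}$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\epsilon,\delta\in(0,1)$. Under Assumption~\ref{ass}, Algorithm~\ref{alg:main} returns a Markov $\epsilon$-CCE with probability at least $1-\delta$. Its number of episodes is
\[
\cO\Big(\frac{m^2d^3H^6}{\epsilon^2}\log^3\frac{2mHdS}{\epsilon\delta}\Big).
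\]
\end{theorem}

The full proof is in Appendix~\ref{app:framework}.

\begin{proof}[Proof Sketch]
Agent $i$ can gain at most $\sum_hG^i_h$ by deviating. A failed test doubles the determinant of one regularized covariance matrix, which can happen $\Otil(d)$ times for each $(i,h)$. Hence there are $\Otil(mdH)$ iterations, each using $\cO(mHK)$ episodes.
\end{proof}

\begin{corollary}[Generative Model]\label{cor:gen}
If any pair of a state and a joint action can be queried, $\Otil(md^2H^5\epsilon^{-2})$ queries suffice.
\end{corollary}

Linear dependence on $m$ under a generative model is due to \citet{fan}. We include the corollary to make the comparison under Assumption~\ref{ass} and without factors of $\log A_{\max}$.

\section{A Perturbed-Leader \textsc{CCE-Approx} Subroutine}

Algorithm~\ref{alg:sub} solves one layer. Each agent draws a Gaussian vector and plays greedily. Assumption~\ref{ass} therefore applies to the opponents that any agent faces.

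\begin{algorithm}[t]
\caption{$\textsc{CCE-Approx}_h$ with Gaussian Perturbations}\label{alg:sub}
\begin{algorithmic}[1]
\REQUIRE Distributions $\mD^i_h$ and functions $\underline V^i\colon\mS_{h+1}\to[0,H-h]$ for all $i$.
\STATE For each $i$, draw $K$ samples from $\mD^i_h$ and set $\Lambda^i_h=\gamma I+\frac1K\sum\phi\phi^\top$.
\FOR{$k=1,\dots,K$}
\STATE For each $i$, let $\pi^i_k$ draw $Z\sim\mathcal N(0,H^2K(\Lambda^i_h)^{-1})$ and play greedily for $Z+\sum_{l<k}\hat\theta^i_l$.
\STATE For each $i$, in a separate episode, draw a sample $\phi^i_k$ from $\mD^i_h$ while each $j\ne i$ plays $\pi^j_k$ in layer $h$. Let $y^i_k$ be agent $i$'s loss in layer $h$ plus $\underline V^i$ of the next state (zero for an empty slot). Set $\hat\theta^i_k=(\Lambda^i_h)^{-1}\phi^i_ky^i_k$.
\ENDFOR
\STATE For $s\in\mS_h$, set $\tilde\pi(s)=\frac1K\sum_k\bigotimes_i\pi^i_k(s)$ and $\hat Q^i(s,a)=\frac1K\sum_k\ip{\phi^i(s,a)}{\hat\theta^i_k}$.
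\STATE Set $\Gap^i(s)=\beta\max_a\|\phi^i(s,a)\|_{(\Lambda^i_h)^{-1}}$.
\STATE Let $\underline V^i(s)$ be $\min_a\hat Q^i(s,a)-\Gap^i(s)$, clipped to $[0,H-h+1]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Per-State Guarantee]\label{thm:sub}
With probability at least $1-9mdSe^{-\iota}$, for all $i$, $s\in\mS_h$ and $a\in\mA^i$,
\begin{align}
\big|\hat Q^i(s,a)-\E_{\mathbf a^{-i}\sim\tilde\pi^{-i}(s)}(\ell^i+\P\underline V^i)(s,(a,\mathbf a^{-i}))\big|&\le\Gap^i(s),\label{eq:a}\\
\E_{\mathbf a\sim\tilde\pi(s)}(\ell^i+\P\underline V^i)(s,\mathbf a)-\min_{a'}\hat Q^i(s,a')&\le\Gap^i(s).\label{eq:b}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:sub}. The function $\underline V^i$ estimates the best-response value, so no separate evaluation of the correlated policy is needed.

\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}[Main Theorem]\label{thm:lower}
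There are absolute constants $c_0,C>0$ with the following property. Let $d\ge4$ and $e^{-m/C}\le\epsilon\le(md)^{-C}$. There is a family of $m$-agent games satisfying Assumption~\ref{ass}, with common features, $H=2$, $S\le(md)^4$ and $A_{\max}\le2^{d-1}$, such that any algorithm returning a Markov $\epsilon$-CCE with probability at least $1/2$ on every game of the family needs at least
\[
c_0\,\frac{m^2d^3}{\epsilon^2\log^2(1/\epsilon)}
\]
episodes in the worst case.
\end{theorem}

Appending idle layers gives the same bound for every $H\ge2$. The case $d=4$ shows that the factor $m^2$ remains necessary at rate $\epsilon^{-2}$ even if arbitrary dependence on $d$ and $A_{\max}$ is allowed.

We describe the games through \emph{rewards}, with loss equal to one minus reward. Rewards that we do not specify are zero. Each agent's action has an effect in at most one layer. The following notation is local to this section and Appendix~\ref{app:lower}:
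\begin{gather*}
k=\lceil C_2\log(1/\epsilon)\rceil,\quad p=\lfloor m/(20k)\rfloor,\quad n=pk,\quad D=d-1,\quad J=pD,\quad L=\lfloor p/72\rfloor,\\
M=m^3d,\quad X=(md)^4,\quad \Delta=2000\epsilon,\quad\Delta'=X^4\epsilon,\quad\rho=X^{-12},\quad\lambda=X^{-7}.
\end{gather*}
We first choose $C_2$ large. We then choose $C$ so that $p\ge12000$ and $\epsilon\le X^{-30}$.

\subsection{States and Secrets}

Layer 2 consists of a sink $\bot$ and a set $\mS^\circ$, which is partitioned into \emph{stages} $\mS(1),\dots,\mS(J)$ of $M$ states each. Layer 3 is a single state. Let $j(s)$ be the stage of $s$. The states of each stage have distinct nonzero names $\lab(s)\in\{0,1\}^k$.

Stages are grouped into blocks $B_g=\{(g-1)D+1,\dots,gD\}$ for $g\in[p]$. When $j(s)>(g-1)D$, define $j_g(s)=\min\{j(s),gD\}\in B_g$. Otherwise $j_g(s)$ is undefined.

Each $s\in\mS^\circ$ has a publicly known \emph{crew} $W(s)\subseteq[n]$, chosen as follows.

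\begin{lemma}[Crews]\label{lem:crews}
There are sets $W(s)$ of size $k$ such that:
\begin{enumerate}
\item[(i)] $|W(s)\cap W(s')|\le k/2000$ whenever $s\ne s'$;
\item[(ii)] for every $\mK\subseteq[n]$ with $|\mK|\le n/36$, at most $n$ states have $|W(s)\cap\mK|>k/6$.
\end{enumerate}
\end{lemma}

A game is determined by three kinds of \emph{secrets}:
\begin{itemize}
\item passwords $\sigma_1,\dots,\sigma_{J+1}\in\{0,1\}^k$;
\item check states $s_{j,t}\in\mS(j)$, for $j\in[J]$ and $t\in[L]$;
\item vectors $b^i_j\in\{\pm1\}^D$, for $j\in[J]$ and $i\in[n]$.
\end{itemize}
Let $w_j\in\{0,1\}^{2k}$ be the $k$-bit binary expansion of $j$ followed by $\sigma_j$.

\subsection{The Second Layer: Sentinels and Workers}

\emph{Sentinel} $(g,r)\in[p]\times[k]$ chooses bits $z_{j,r}$ for $j\in B_g$. Together the sentinels choose words $z_1,\dots,z_J\in\{0,1\}^k$. \emph{Worker} $i\in[n]$ chooses $a^i\in\{\pm1\}^D$. The workers \emph{pass check $(j,t)$} if
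\[
\sum_{i\in W(s_{j,t})}\ip{a^i}{b^i_j}\ge0.9kD.
\]
The joint action, regardless of the state, determines
\[
e=\max\big(\{1\}\cup\{j:z_j=\sigma_j\}\big),\quad
q=\max\big(\{0\}\cup\{t:\text{check }(e,t)\text{ is passed}\}\big),\quad
f=e-1+\one[q=L].
\]
Thus $e$ is the stage being played, $q$ is the progress within it, and $f$ is the number of finished stages.

The state determines the stakes. For $s\in\mS^\circ$, put $\lambda_j(s)=1$ if $j(s)=j$ and $\lambda_j(s)=\lambda$ otherwise. Put $\lambda^i(s)=1$ if $i\in W(s)$ and $\lambda^i(s)=\lambda$ otherwise. All stakes are zero at $\bot$. Sentinel $(g,r)$ and worker $i$ receive independent Bernoulli rewards with respective means
\begin{equation}\label{eq:means}
\frac12+\frac{\Delta'}2\sum_{j\in B_g}\lambda_j(s)(-1)^{z_{j,r}+\sigma_{j,r}}
\qquad\text{and}\qquad
\frac12+\frac{\Delta}{2D}\lambda^i(s)\ip{a^i}{b^i_e}.
\end{equation}
All other rewards in the game are deterministic.

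\subsection{The First Layer: Readers and Registers}

Readers act in layer 1 and are paid according to the play in layer 2. Each reader bit has a threshold. The indices $c,c'\in\{0,1\}$ label copies.
\begin{itemize}
\item \emph{Stage reader} $(c,g)$ chooses bits $x^c_j$ for $j\in B_g$. It earns $\one[f\ge j_g(s)]$ wherever $j_g(s)$ is defined. Bit $x^c_j$ has \emph{range} $\{s:j(s)\ge j\}$ and threshold $(2j+c)X^{-3}$.
\item \emph{Password reader} $(g,r)$ chooses bits $y_{j,r}$ for $j\in B_g$. It earns $\one[f\ge j_g(s)]\,\sigma_{j_g(s)+1,r}$ wherever $j_g(s)$ is defined. Bit $y_{j,r}$ has range $\{s:j_g(s)=j\}$ and threshold $X^{-4}$.
\item \emph{Check reader} $(c,c',t,r)$, for $t\in[L]$ and $r\in[k]$, chooses one bit $u^{c,c'}_{t,r}$. It earns $\one[q\ge t-1]\,\lab(s_{e,t})_r$ on $\mS^\circ$. Its threshold is $(2t+c')/X$.
\end{itemize}

A \emph{register} is a group of agents with one bit each. In layer 1, each of them earns $1$ if its bit agrees with the corresponding bit of a target word. The target depends on the readers' actions.
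\begin{itemize}
\item \emph{Stage register} $c$ has $2k$ bits. Let $j^c=\max(\{0\}\cup\{j:x^c_j=1\})$. The target is $w_{j^c+1}$ if $j^c=0$ or if $y_{j'}=\sigma_{j'+1}$ for some $j'\ge j^c$. Otherwise it is zero.
\item \emph{Check register} $(c,c')$ has $k$ bits. Its target is the last nonzero word among $u^{c,c'}_1,\dots,u^{c,c'}_L$, or zero if there is none.
\end{itemize}
There are $3pk+2p+4Lk+8k\le m$ agents so far. The remaining agents are dummies.

\paragraph{Transition from $s_1$.}
Let $\Omega$ be the set of all bits of stage readers and password readers. With probability $\rho$ the game runs a \emph{survey}. It draws a uniform bit in $\Omega$ and a uniform $s\in\mS^\circ$, and moves to $s$ if that bit is $1$ and $s$ is in its range.

With probability $1-\rho$ it draws $c\in\{0,1\}$ uniformly. If stage register $c$ holds $w_j$ for some $j\le J$, it makes one of four equally likely moves:
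\begin{itemize}
\item move to a uniform state of $\mS(j)$;
\item draw a uniform check reader with first index $c$, and move to a uniform state of $\mS(j)$ if its bit is $1$;
\item for $c'=0$ or for $c'=1$, move to the state of $\mS(j)$ named by check register $(c,c')$, if there is one.
\end{itemize}
In every remaining case the game moves to $\bot$.

Finally, let
\[
\alpha=\frac{\rho}{|\Omega|JM}\ge X^{-14},\qquad \alpha'=\frac{1-\rho}{16LkM}\ge X^{-1}.
\]
A reader bit with threshold $\tau$ that is set to $0$ earns its owner a layer-1 reward. This reward is $\alpha\tau$ for a bit in $\Omega$ and $\alpha'\tau$ for a check reader.

\subsection{Main Guarantees of the Construction}

\begin{lemma}[Linearity]\label{lem:linear}
There are features, independent of the secrets, for which all these games satisfy Assumption~\ref{ass}.
\end{lemma}

\begin{theorem}[Every Equilibrium Contains the Last Password]\label{thm:force}
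In every Markov $\epsilon$-CCE $\pi$, one of the two stage registers holds $w_{J+1}$ with probability greater than $1/2$ under $\pi(s_1)$.
\end{theorem}

\begin{theorem}[The Last Password Is Expensive]\label{thm:hide}
Draw all secrets independently and uniformly. Suppose an algorithm plays at most $JLD^2/(10^4\Delta^2)$ episodes and then makes two guesses. The probability that one of them is $w_{J+1}$ is less than $1/2$.
\end{theorem}

These statements and Lemma~\ref{lem:crews} are proved in Appendix~\ref{app:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given the learner's output, guess the most likely content of each stage register. By Theorem~\ref{thm:force}, this finds $w_{J+1}$ whenever the output is a Markov $\epsilon$-CCE. By Theorem~\ref{thm:hide}, the learner needs more than $JLD^2/(10^4\Delta^2)$ episodes. This number is of order $p^2D^3\epsilon^{-2}$, and $p$ is of order $m/\log(1/\epsilon)$.
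\end{proof}

\section{Conclusion}

Under independent linear function approximation, learning a Markov CCE at high accuracy and fixed horizon takes $\widetilde\Theta(m^2d^3\epsilon^{-2})$ episodes. The repeated relearning done by policy replay reflects a cost of the problem itself.

Several questions remain open. We do not determine the dependence on $H$, and our upper bound retains logarithms of $S$. The lower bound needs $\epsilon\le(md)^{-C}$ for a large constant $C$ that we have not optimized. It does not cover deterministic losses, non-Markov output, or games that are linear against a richer policy class. Its factor $d^3$ uses exponentially many actions, so a smaller power of $d$ may be possible for small action sets.

\appendix

\section{Analysis of the \textsc{CCE-Approx} Subroutine}\label{app:sub}

We prove Theorem~\ref{thm:sub}. Fix an agent and drop the indices $i$ and $h$. The constants in $\cO(\cdot)$ do not depend on $C_0$ or $C_1$. Let $\Sigma=\E_{\mD}[\phi\phi^\top]$ and $\Lambda_0=\Sigma+\gamma I$. Write $\E_k$ for expectation given everything before round $k$.

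By Assumption~\ref{ass}, there is $\theta_k$, determined before round $k$, such that $\ip{\phi(s,a)}{\theta_k}$ is the mean of $\ell+\P\underline V$ when the opponents play their round-$k$ policies. It lies in the symmetric convex body
\[
\Theta=\big\{\theta:\|\theta\|_2\le2H\sqrt d,\ |\ip{\phi(s,a)}{\theta}|\le H\text{ for all }s\in\mS_h\text{ and all }a\big\}.
\]
Moreover $\E_k\hat\theta_k=\Lambda^{-1}\Sigma\theta_k$.

The vectors $\phi_1,\dots,\phi_K$ are i.i.d.\ from $\mD$. By Lemma~\ref{lem:chernoff}, except with probability $4de^{-\iota}$,
\begin{equation}\label{eq:cov}
\tfrac12\Lambda_0\preceq\Lambda\preceq2\Lambda_0,\qquad \tfrac1K\textstyle\sum_k\phi_k\phi_k^\top\preceq2\Lambda_0.
\end{equation}
All bounds below are asserted on this event.

\subsection{Controlling Bias and Estimation Error}

Let $U=\{u:\|u\|_{\Lambda_0}\le1\}$. Take $\frac14$-nets of $U$ and $\Theta$ in the norms of which they are the unit balls, each of size at most $9^d$. The supremum of a bilinear form over $U\times\Theta$ is at most twice its maximum over the nets.

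For a pair $(u,\theta)$ in the nets, apply Lemma~\ref{lem:mart}(a) to the $K$ values of $\ip u\phi\ip\theta\phi$ on the sample defining $\Lambda$. Their squares sum to at most $2H^2K$, and their second moments sum to at most $H^2K$. Take $x=\iota+d\log81$ and $\eta=\sqrt{x/K}/H$. Writing $\hat\Sigma=\Lambda-\gamma I$, we get, except with probability $e^{-\iota}$,
\[
\sup_{\theta\in\Theta}\|(\hat\Sigma-\Sigma)\theta\|_{\Lambda_0^{-1}}\le8H\sqrt{x/K}.
\]
Since $\|\gamma\theta_k\|_{\Lambda^{-1}}\le2H\sqrt{\gamma d}$, every $k$ satisfies
\begin{equation}\label{eq:bias}
\|\theta_k-\E_k\hat\theta_k\|_\Lambda=\|(\gamma I+\hat\Sigma-\Sigma)\theta_k\|_{\Lambda^{-1}}=\cO\big(H\sqrt{d\iota/K}\big).
\end{equation}

The variables $\ip u{\phi_k}y_k$ obey the same two bounds on squares. The same argument over the net of $U$ gives $\|\sum_k(\hat\theta_k-\E_k\hat\theta_k)\|_\Lambda=\cO(H\sqrt{d\iota K})$, except with probability $e^{-\iota}$. Together with \eqref{eq:bias} and Cauchy--Schwarz, this proves \eqref{eq:a}.

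\subsection{Controlling the Per-State Regret}

Condition on $\Lambda$ with $\Sigma\preceq2\Lambda$. Fix $s$ and let $R=\max_a\|\phi(s,a)\|_{\Lambda^{-1}}$. The case $R=0$ is trivial, so assume $R>0$. Let $\psi(u)$ be the feature of the greedy action for $u$ at $s$. Put
\[
F_k=\sum_{l\le k}\hat\theta_l,\qquad \psi_k=\E_Z\,\psi(F_{k-1}+Z),\qquad v_k=\E_Z\ip{\psi(F_{k-1}+Z)}{\hat\theta_k}^2.
\]
The first term of \eqref{eq:b}, multiplied by $K$, equals
\[
\sum_k\ip{\psi_k}{\theta_k}
=\underbrace{\sum_k\ip{\psi_{k+1}}{\hat\theta_k}}_{\textsc{Leader}}
+\underbrace{\sum_k\ip{\psi_k-\psi_{k+1}}{\hat\theta_k}}_{\textsc{Stability}}
+\underbrace{\sum_k\ip{\psi_k}{\theta_k-\hat\theta_k}}_{\textsc{Error}}.
\]

We have $\|\hat\theta_k\|_\Lambda^2\le H^2/\gamma$ and $\E_k\|\hat\theta_k\|^2_\Lambda\le H^2\operatorname{tr}(\Lambda^{-1}\Sigma)\le2dH^2$. Likewise $v_k\le R^2H^2/\gamma$ and $\E_kv_k\le2R^2H^2$. Lemma~\ref{lem:mart}(b) gives
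\begin{equation}\label{eq:squares}
\sum_k\|\hat\theta_k\|_\Lambda^2\le5dH^2K,\qquad\sum_kv_k\le5R^2H^2K,
\end{equation}
each except with probability $e^{-\iota}$.

\paragraph{\textsc{Leader}.}
For every $Z$, induction on the number of rounds gives the be-the-leader inequality
\[
\ip{\psi(Z)}{Z}+\sum_k\ip{\psi(F_k+Z)}{\hat\theta_k}\le\min_a\ip{\phi(s,a)}{F_K+Z}.
\]
Since $\E\|Z\|_\Lambda\le H\sqrt{dK}$, we get $\textsc{Leader}\le K\min_a\hat Q(s,a)+2RH\sqrt{dK}$.

\paragraph{\textsc{Stability}.}
With the data fixed, the $\chi^2$-divergence of the law of $F_k+Z$ from that of $F_{k-1}+Z$ is
\[
\chi_k^2=\exp\Big(\frac{\|\hat\theta_k\|_\Lambda^2}{H^2K}\Big)-1\le\frac{2\|\hat\theta_k\|_\Lambda^2}{H^2K},
\]
where we used $\gamma K\ge1$. By Cauchy--Schwarz, the expectations of $\ip{\psi(\cdot)}{\hat\theta_k}$ under these two laws differ by at most $\sqrt{v_k\chi_k^2}$. Summing and using \eqref{eq:squares} gives $\textsc{Stability}\le RH\sqrt{50dK}$.

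\paragraph{\textsc{Error}.}
By \eqref{eq:bias}, the bias contributes $\cO(RH\sqrt{d\iota K})$. For the martingale part, apply Lemma~\ref{lem:mart}(a) to $-\ip{\psi_k}{\hat\theta_k}$, whose square is at most $v_k$. With $x=\iota$ and $\eta=\sqrt{\iota/K}/(RH)$, this part is at most $8RH\sqrt{\iota K}$, except with probability $e^{-\iota}$.

Adding the three bounds proves \eqref{eq:b} for large $C_1$. The total failure probability over agents and states is at most $m(4d+3+2S)e^{-\iota}\le9mdSe^{-\iota}$.\qed

\section{Analysis of the Replay Framework}\label{app:framework}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The loop runs at most $mHn$ times and uses at most $(2mH+1)K$ episodes each time. This gives the stated number of episodes.

By Hoeffding's inequality, each estimate of $G^i_h$ has error at most $\epsilon/(4H)$, except with probability $2e^{-\iota}$. For large $C_0$, these events, the events of Theorem~\ref{thm:sub} and \eqref{eq:cov} all hold in every iteration with probability at least $1-\delta$. We may also assume $\log_2(1+K)<\iota$.

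\emph{A returned policy is an $\epsilon$-CCE.} Backward induction with \eqref{eq:a} gives $\underline V^i\le V^i_{\dagger,\tilde\pi^{-i}}$ at all states. For $s\in\mS_h$, the quantity $\E_{\tilde\pi(s)}(\ell^i+\P\underline V^i)$ is at most $H-h+1$. By \eqref{eq:b} it is also at most $\min_a\hat Q^i(s,a)+\Gap^i(s)$. Hence it exceeds $\underline V^i(s)$ by at most $\min\{H,2\Gap^i(s)\}$. Telescoping along $\tilde\pi$ gives
\[
V^i_{\tilde\pi}(s_1)-V^i_{\dagger,\tilde\pi^{-i}}(s_1)\le V^i_{\tilde\pi}(s_1)-\underline V^i(s_1)\le\sum_hG^i_h.
\]
When the test is passed, the right side is at most $\epsilon$.

\emph{A policy is returned.} Suppose a slot of $(i,h)$ is filled. Then $G^i_h\ge\epsilon/(2H)$. Let $\Sigma'$ be the second-moment matrix of the new design. By Jensen's inequality and \eqref{eq:params},
\[
\operatorname{tr}(\Lambda^{-1}\Sigma')=\E_{s\sim_h\tilde\pi}\big[\Gap^i(s)^2\big]/\beta^2\ge\frac{\epsilon^2}{16H^2\beta^2}\ge4d\iota\ge2n.
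\]
By \eqref{eq:cov}, $\operatorname{tr}(\Lambda_0^{-1}\Sigma'/n)\ge1$. Filling the slot replaces $\Lambda_0$ by $\Lambda_0+\Sigma'/n$, so it at least doubles $\det\Lambda_0$. This determinant stays between $\gamma^d$ and $(1+\gamma)^d$. Thus at most $d\log_2(1+1/\gamma)<n$ slots of $(i,h)$ are ever filled, and the loop ends by returning a policy.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
By \citet{kw}, any finite set of vectors in $\mathbb R^d$ supports a distribution whose second-moment matrix $\Sigma$ satisfies $\|\phi\|^2_{(\Sigma+\gamma I)^{-1}}\le d$ on the whole set. Use such distributions as the $\mD^i_h$. Then $2\Gap^i(s)\le2\beta\sqrt{2d}\le\epsilon/H$ at every state. One backward pass with $2mHK$ queries therefore gives an $\epsilon$-CCE.
\end{proof}

\section{Analysis of the Hard Games}\label{app:lower}

\subsection{Existence of the Crews (Lemma~\ref{lem:crews})}

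Split $[n]$ into $k$ groups of size $p$. Form each crew independently by drawing one uniform member of each group. For fixed $\mK$, the variable $Y=|W(s)\cap\mK|$ is a sum of independent indicators with mean $|\mK|/p$. The Chernoff bound gives $\Pr[Y\ge y]\le2^{-y}$ for $y\ge6\E Y$.

There are at most $X$ states, and $p\ge12000$. So (i) fails with probability at most $X^22^{-k/2000}$. A union bound over $\mK$ and over sets of $n$ states shows that (ii) fails with probability at most $(2X2^{-k/6})^n$. Both are below $1/2$ for large $C_2$.\qed

\subsection{Linearity (Lemma~\ref{lem:linear})}

We use two types of features. One-hot features represent any function of at most $d$ categories, bounded by $1$, with a parameter of norm at most $\sqrt d$. For $v\in[-1,1]^D$, the feature
\[
\Phi(v)=\tfrac1{\sqrt2}\big(1,v/\sqrt D\big)
\]
represents any affine function $\kappa_0+\sum_l\kappa_lv_l$ with $|\kappa_0|\le1$ and $|\kappa_l|\le1/D$, with a parameter of norm at most $2\le\sqrt d$. It suffices to represent the loss, and $\P V$ for $V$ with values in $[0,1]$, in one of these ways.

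\emph{Layer 1.} There is one state. Fix the other agents' actions. The bits of a stage reader or password reader enter the transition only through the survey. So its loss and $\P V$ are affine in these bits, with slopes of magnitude at most $\rho$. We give it $\Phi$ of its bits. Agents with one bit get the one-hot feature of that bit. The other agents have no effect in this layer and get a constant feature.

\emph{Layer 2.} Here $\P V$ is constant. Give worker $i$ the feature $\Phi(\lambda^i(s)a^i)$. Give sentinel $(g,r)$ the feature $\Phi\big((\lambda_j(s)(-1)^{z_{j,r}})_{j\in B_g}\big)$.

All stakes are positive on $\mS^\circ$. Hence, for any $u$, the set of minimizing actions of a worker or sentinel is the same at all states of $\mS^\circ$. Its greedy policy therefore plays a single action on $\mS^\circ$. Against greedy sentinels $e$ is constant on $\mS^\circ$, so \eqref{eq:means} has the required form. This includes $\bot$, where the stakes vanish.

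When the workers are greedy too, $q$ and $f$ are also constant on $\mS^\circ$. The reward of a stage reader or password reader of block $g$ then depends only on $j_g(s)$. This takes $D+1=d$ values, counting ``undefined''. The reward of any remaining agent depends only on whether $s=\bot$. One-hot features suffice for all of them.\qed

\subsection{Every Equilibrium Contains the Last Password (Theorem~\ref{thm:force})}

Fix a Markov $\epsilon$-CCE $\pi$, and write $\Pr_s$ for probability under $\pi(s)$.

We use one observation repeatedly. Consider an agent with a single bit in layer 1. Given the other layer-1 actions, its \emph{advantage} for $v$ is its expected total reward from playing $v$ minus that from playing $1-v$. This is always at least $-2$. Suppose it is at least $\kappa\in(0,1]$ outside an event of probability at most $\xi$. The deviation to $v$ gains at least $\kappa(\Pr[\text{bit}\ne v]-\xi)-2\xi$, so
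\begin{equation}\label{eq:bit}
\Pr[\text{bit}\ne v]\le(\epsilon+3\xi)/\kappa.
\end{equation}

\paragraph{Step 1: One stage register is almost deterministic.}
For $j\in B_g$, define
\[
P_j=\sum_{s:\,j_g(s)=j}\Pr\nolimits_s[f\ge j],\qquad
Q_j=\sum_{s:\,j(s)\ge j}\Pr\nolimits_s[f\ge j_g(s)]=\sum_{j'\in B_g,\,j'\ge j}P_{j'}.
\]
As $j$ grows, the set of states in $Q_j$ shrinks, and $j_g(s)$ can only increase. So $Q_j$ is nonincreasing on $[J]$.

Because $\pi$ is Markov, the play at a state does not depend on how the state was reached. Hence the total reward of a stage reader or password reader is additive in its bits, with coefficients that do not depend on the other layer-1 actions. The coefficients of $x^c_j$ and $y_{j,r}$ are
\[
\alpha\big(Q_j-(2j+c)X^{-3}\big)\qquad\text{and}\qquad\alpha\big(P_j\sigma_{j+1,r}-X^{-4}\big).
\]
Consider the deviation that sets each of the reader's bits to its better value. It shows that a bit whose coefficient has magnitude at least $\alpha X^{-4}$ takes its worse value with probability at most $X^{18}\epsilon$.

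List the numbers $Q_j-(2j+c)X^{-3}$ in increasing order of $2j+c$. Each is smaller than the previous one by at least $X^{-3}$. So at most one of them has magnitude below $X^{-3}/2$. Fix a copy $c$ containing no such number. Its positive numbers are those with indices $1,\dots,j-1$, for some $j\in[J+1]$. We keep this $j$ for the rest of the proof.

If $j>1$, then $Q_{j-1}\ge2X^{-3}$, so $P_{j'}\ge2X^{-4}$ for some $j'\ge j-1$. The better value of the word $y_{j'}$ is then $\sigma_{j'+1}$, and all its coefficients have magnitude at least $\alpha X^{-4}$.

By a union bound over at most $J+k\le X$ bits, the target of stage register $c$ is $w_j$, except with probability $X^{19}\epsilon$. By \eqref{eq:bit} with $\kappa=1$, the register holds $w_j$ except with probability $X^{20}\epsilon$. If $j=J+1$ we are done. Assume from now on that $j\le J$.

\paragraph{Step 2: The states of stage $j$ play stage $j$.}
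We have $Q_j\le(2j+c)X^{-3}\le X^{-2}$, so
\begin{equation}\label{eq:unfinished}
\sum_{s\in\mS(j)}\Pr\nolimits_s[f\ge j]\le X^{-2}.
\end{equation}
Each state of $\mS(j)$ is reached with probability at least $1/(10M)$. A sentinel never loses by playing its password bits. Applying this deviation to the $k$ sentinels that choose $z_j$ gives
\[
\sum_{s\in\mS(j)}\Pr\nolimits_s[z_j\ne\sigma_j]\le\frac{10Mk\epsilon}{\Delta'}\le X^{-2}.
\]
Now $e<j$ implies $z_j\ne\sigma_j$, and $e>j$ implies $f\ge j$. Therefore
\begin{equation}\label{eq:pure}
\sum_{s\in\mS(j)}\Pr\nolimits_s[e\ne j]\le2X^{-2}.
\end{equation}

\paragraph{Step 3: An unsolved check receives constant mass.}
For $t\in[L+1]$, let
\[
T_t=\sum_{s\in\mS(j)}\Pr\nolimits_s[e=j,\ q\ge t-1].
\]
This is nonincreasing in $t$, and $T_1\ge M-1$. As in Step 1, some copy $c'$ satisfies $|T_t-(2t+c')/X|\ge1/(2X)$ for all $t\in[L]$. Let $t$ be the largest index in $[L]$ with $T_t>(2t+c')/X$. Then
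\begin{equation}\label{eq:unsolved}
T_{t+1}\le1/4.
\end{equation}
For $t<L$ this follows from maximality, and for $t=L$ from \eqref{eq:unfinished}.

When stage register $c$ holds $w_j$, the advantage of check reader $(c,c',t',r)$ for playing $1$ is
\[
\alpha'\big(T_{t'}\,\lab(s_{j,t'})_r+\zeta-(2t'+c')/X\big),
\]
where $0\le\zeta\le2X^{-2}$ by \eqref{eq:pure}. Its magnitude is at least $1/(4X^2)$. For $t'=t$ it is positive exactly when $\lab(s_{j,t})_r=1$. For $t'>t$ it is negative.

By \eqref{eq:bit} and a union bound over $Lk$ readers, the target of check register $(c,c')$ is $\lab(s_{j,t})$, except with probability $X^{23}\epsilon$. By \eqref{eq:bit} again, the register holds this name except with probability $X^{24}\epsilon$. So $s^*=s_{j,t}$ is reached with probability at least
\[
(1-\rho)(1-X^{20}\epsilon-X^{24}\epsilon)/8\ge1/10.
\]

\paragraph{Step 4: A worker gains by deviating.}
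For each $i\in W(s^*)$, consider the unilateral deviation to $b^i_j$ at all states. It changes neither the state distribution nor $e$. We add up the gains of these $k$ deviations.

At $s^*$, on the event $e=j$, the summed gain is
\[
\frac\Delta2\Big(k-\frac1D\sum_{i\in W(s^*)}\ip{a^i}{b^i_j}\Big).
\]
This is nonnegative, and it is at least $\Delta k/20$ when check $(j,t)$ is failed. By \eqref{eq:pure} and \eqref{eq:unsolved}, the event that $e=j$ and the check is failed has probability at least $1/2$ under $\pi(s^*)$. On $e\ne j$ the summed gain is at least $-\Delta k$. Thus the conditional gain at $s^*$ is at least $\Delta k(1/40-2X^{-2})\ge\Delta k/50$.

At any other state $s$, the summed gain is at least $-\Delta\sum_{i\in W(s^*)}\lambda^i(s)$. By Lemma~\ref{lem:crews}(i), this is at least $-\Delta k(1/2000+\lambda)\ge-\Delta k/1000$.

The total is at least $\Delta k/500-\Delta k/1000=2k\epsilon$. Some worker therefore gains $2\epsilon$, a contradiction.\qed

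\subsection{The Last Password Is Expensive (Theorem~\ref{thm:hide})}

We may assume that the algorithm is deterministic and plays exactly $N$ episodes, where
\[
N\le\frac{JLD^2}{10^4\Delta^2}\le\frac{X}{\epsilon^2}.
\]
We compare the true game with a simpler experiment in which the posterior of the secrets is a product. We use the bound $\KL(\mathrm{Ber}(\mu)\|\mathrm{Ber}(\mu'))\le6(\mu-\mu')^2$ for $\mu,\mu'\in[1/4,3/4]$.

\paragraph{The referee.}
A referee keeps a current stage $j$, a current check $t$ and a set $\mK$ of workers. It discloses secrets over time. The \emph{history} includes these disclosures, although the algorithm ignores them.

The referee starts by entering stage $1$. On entering stage $j\le J$, it discloses all secrets of earlier stages, as well as $\sigma_j$ and $s_{j,1}$. It sets $t=1$ and $\mK=\emptyset$.

For $i\notin\mK$, let $\mu^i$ be the mean of $b^i_j$ under the uniform prior reweighted by the likelihood of worker $i$'s rewards in the episodes with $e=j$. After each episode the referee applies the following rules, one at a time in a fixed order, until neither applies.
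\begin{itemize}
\item[(A)] If $i\notin\mK$ and $\|\mu^i\|_1>D/4$, call the pair $(j,i)$ \emph{learned}, disclose $b^i_j$ and add $i$ to $\mK$.
\item[(B)] If $|W(s_{j,t})\cap\mK|>k/3$, disclose $b^i_j$ for all $i\in W(s_{j,t})$ and add these workers to $\mK$. Then increase $t$ and, if $t\le L$, disclose the new $s_{j,t}$.
\end{itemize}
It enters the next stage as soon as $t>L$ or $Lk$ pairs have been learned in the current stage. Thus $|\mK|\le2Lk\le n/36$ at all times. On entering stage $J+1$ it discloses everything.

\paragraph{Two modified games.}
The referee runs alongside either of the following games.
\begin{itemize}
\item In the \emph{truncated} game, every equality test against $\sigma_{j'}$ or $w_{j'}$ with $j'>j$ is treated as false. Every check $(j,t')$ with $t'\ge t$ is treated as failed.
\item The \emph{ideal} game is the truncated game with the terms of index $j'>j$ also deleted from the sentinels' means in \eqref{eq:means}.
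\end{itemize}
An \emph{accident} occurs if the actions in some episode satisfy a suppressed equality or pass a suppressed check. A correct final guess while $j\le J$ also counts as an accident. Let $\mathcal E$ be the event that an accident occurs or the referee enters stage $J+1$.

The true and truncated games can be coupled to give the same feedback until the first accident. So the success probability in the true game is at most $\Pr_{\rm trunc}[\mathcal E]$.

\paragraph{Step 1: Passing to the ideal game.}
In both modified games, a state of a stage later than $j$ can be reached only through the survey. This has probability at most $\rho$ per episode. A sentinel's two means differ by at most $\frac{\Delta'}2(\one[j(s)>j]+D\lambda)$. By the chain rule, the KL divergence between the two joint laws of secrets and history is at most
\[
3Nn\Delta'^2(\rho+D^2\lambda^2)\le6nX^{-3}.
\]
Pinsker's inequality gives $\Pr_{\rm trunc}[\mathcal E]\le\Pr_{\rm ideal}[\mathcal E]+0.01$. From now on we work in the ideal game.

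\paragraph{Step 2: The posterior is a product.}
While $j\le J$, we have $e\le j$ and $f\le j-1$, and $e=j$ implies $q\le t-1$. The values of $e$, $q$ and $f$ depend only on the actions and on disclosed secrets. A password reader can be paid only a bit of $\sigma_1,\dots,\sigma_j$. A check reader can be paid only a bit of the name of a disclosed check state. The target of a stage register is zero or one of $w_1,\dots,w_j$. The transitions and the sentinels' rewards also involve only disclosed secrets.

So the only feedback involving an undisclosed secret is the reward of a worker $i\notin\mK$ when $e=j$. That reward involves no undisclosed secret except $b^i_j$. The referee's decisions are functions of the preceding history. The likelihood of the history therefore factorizes. Given the history, the undisclosed secrets are independent, the undisclosed passwords and check states are uniform, and $b^i_j$ has mean $\mu^i$.

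\paragraph{Step 3: Accidents are rare.}
By Step 2, a suppressed equality holds or a premature guess is correct with total probability at most $(4JN+2)2^{-k}$.

Let $\mathcal B$ be the event that, during some stage $j$, a still undisclosed check state $s_{j,t'}$ satisfies $|W(s_{j,t'})\cap\mK|>k/6$. Fix $(j,t')$. The set $\mK$ only grows within a stage, so it suffices to look just before $s_{j,t'}$ is disclosed, the stage ends, or the run ends, whichever comes first. At that time $s_{j,t'}$ is uniform given the history. By Lemma~\ref{lem:crews}(ii),
\[
\Pr[\mathcal B]\le JLn/M\le0.01.
\]

Outside $\mathcal B$, in every episode, each suppressed check has at most $k/3$ crew members in $\mK$. For the current check this follows from rule (B). Condition on the history up to the layer-2 action and on a value of $s_{j,t'}$ with this property. The $k$ variables $\ip{a^i}{b^i_j}/D$, for $i\in W(s_{j,t'})$, are independent and lie in $[-1,1]$. By rule (A), their means sum to at most
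\[
\frac k3+\frac{2k}3\cdot\frac14=\frac k2.
\]
By Hoeffding's inequality, the check is passed with probability at most $e^{-0.08k}$.

Since $N\le\epsilon^{-3}$ and $J,L\le\epsilon^{-1}$, a large $C_2$ gives $(4JN+2)2^{-k}+NLe^{-0.08k}\le0.01$. So an accident or $\mathcal B$ occurs with probability at most $0.02$.

\paragraph{Step 4: Finishing requires many learned pairs.}
Suppose $\mathcal B$ does not occur. A check has at most $k/6$ crew members in $\mK$ when it becomes current, and more than $k/3$ when rule (B) completes it. In between, only rule (A) enlarges $\mK$. So each completed check accounts for more than $k/6$ new learned pairs. Whichever way a stage ends, it contains at least $Lk/6$ learned pairs. Entering stage $J+1$ thus requires at least $JLk/6$ learned pairs.

\paragraph{Step 5: Few pairs are learned.}
Fix $(j,i)$ and write $b=b^i_j$. Let $\mathcal H$ be the history stopped just before $b$ is disclosed, or at the end of the run. Let $\mu=\E[b\mid\mathcal H]$. If the pair is learned, then $\|\mu\|_2^2\ge\|\mu\|_1^2/D>D/16$.

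Fix a coordinate $l$. Let $\omega$ denote all the secrets, and let $\omega^l$ be $\omega$ with $b_l$ flipped. Let $\mathsf P_\omega$ be the law of $\mathcal H$ given $\omega$. Then
\[
\E\mu_l^2\le2I(b_l;\mathcal H)\le2I(b_l;\mathcal H\mid\omega\text{ without }b_l)\le2\,\E_\omega\KL(\mathsf P_\omega\|\mathsf P_{\omega^l}).
\]
The three steps use Pinsker's inequality, independence of the secrets and convexity of the divergence.

Before $b$ is disclosed, flipping $b_l$ changes only the conditional law of worker $i$'s reward in episodes with $e=j$. It shifts the mean by $\Delta\lambda^i(s)/D$. By the chain rule,
\[
\E\mu_l^2\le\frac{12\Delta^2}{D^2}\,\E\sum_{\text{episodes}}\lambda^i(s)^2\,\one[e=j].
\]
Summing over $l$ and applying Markov's inequality gives
\[
\Pr[(j,i)\text{ is learned}]\le\frac{192\Delta^2}{D^2}\,\E\sum_{\text{episodes}}\lambda^i(s)^2\,\one[e=j].
\]
Each episode has one value of $e$, and $\sum_i\lambda^i(s)^2\le k+n\lambda^2\le2k$. So the expected number of learned pairs is at most $384\Delta^2kN/D^2$. The probability that there are at least $JLk/6$ of them is at most
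\[
\frac{2304\,\Delta^2N}{JLD^2}\le0.24.
\]

Combining the steps, the success probability in the true game is at most $0.01+0.02+0.24<1/2$.\qed

\section{Auxiliary Lemmas}

Part (a) below is a self-normalized inequality in the style of \citet{bercu}. It plays the role of the adaptive Freedman inequality in \citet{dai}.

\begin{lemma}\label{lem:mart}
Let $Y_1,\dots,Y_K$ be bounded and adapted, and let $\E_k$ denote expectation given the past. For fixed $\eta,x>0$, each of the following holds with probability at least $1-e^{-x}$:
\begin{enumerate}
\item[(a)] $\sum_k(Y_k-\E_kY_k)\le\eta\sum_k(Y_k^2+\E_kY_k^2)+x/\eta$;
\item[(b)] $\sum_kY_k\le2\sum_k\E_kY_k+Bx$, provided that $Y_k\in[0,B]$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For all real $y$ we have $e^{y-y^2}\le1+y+y^2$. For $y\ge-1/2$ this follows from $\log(1+y)\ge y-y^2$. For $y<-1/2$, the left side is below $3/4$ and the right side is not. Hence
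\[
\E_k\exp(\eta Y_k-\eta^2Y_k^2)\le\exp(\eta\E_kY_k+\eta^2\E_kY_k^2).
\]
For (b), convexity gives $\E_ke^{Y_k/B}\le\exp(2\E_kY_k/B)$. In each case, apply Markov's inequality to the resulting supermartingale.
\end{proof}

\begin{lemma}\label{lem:chernoff}
Let $\phi_1,\dots,\phi_K$ be i.i.d.\ in the unit ball of $\mathbb R^d$, with second-moment matrix $\Sigma$. Let $\gamma=16\iota/K\le1$. With probability at least $1-2de^{-\iota}$,
\[
\tfrac12(\Sigma+\gamma I)\preceq\gamma I+\tfrac1K\textstyle\sum_k\phi_k\phi_k^\top\preceq2(\Sigma+\gamma I).
\]
\end{lemma}

\begin{proof}
We use the matrix Chernoff bound \citep[Theorem 1.1]{tropp}. Consider $K$ independent positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $B$. Their average has an eigenvalue below $1/2$ with probability at most $de^{-K/(8B)}$, and an eigenvalue above $2$ with probability at most $d(e/4)^{K/B}$. Apply this to $(\Sigma+\gamma I)^{-1/2}(\phi_k\phi_k^\top+\gamma I)(\Sigma+\gamma I)^{-1/2}$ with $B=2/\gamma$.
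\end{proof}

\end{document}
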